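# Sharp Expressive Power of Unsupervised Tree Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised tree boosting models a distribution on the $d$-dimensional cube by composing tree-CDFs. Awaya and Ma showed that ensembles of trees with $d+1$ leaves approximate every bounded density in Kullback-Leibler (KL) divergence, but gave no bound on the number of trees. We prove that three leaves suffice in every dimension $d\ge2$, that two do not, and that the approximable distributions are exactly those of finite entropy. We then determine the approximation rate. With $K$ trees of $L\ge 3$ leaves and $K$ above a constant, the worst-case KL error over $\beta$-Hölder densities bounded away from zero has exact order $(K^2L\log L)^{-2\beta/d}$, for every $\beta>0$. If the densities may vanish, the exact order is $(K^2L\log L)^{-\beta/d}$. The upper and lower bounds match up to constants, uniformly in $K$, $L$ and the lower bound on the density.

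## 1 Introduction

In supervised boosting, the size of the trees limits what the ensemble can express. A sum of regression trees with $L$ leaves contains no interaction among more than $L-1$ variables, so $d+1$ leaves are needed to approximate general functions of $d$ variables. This number is also sufficient (Breiman, 2004).

Awaya and Ma (2024) developed a counterpart of boosting for probability distributions, in which tree measures are added by composing transforms called tree-CDFs. Equivalent transforms appear in the density destructors of Inouye and Ravikumar (2018). The expressive power theorem of Awaya and Ma parallels Breiman's: with $d+1$ leaves per tree, finite ensembles approximate any bounded density in KL divergence. Later work on tree flows builds on this theorem (Wang et al., 2024), and we know of no stronger approximation result for the model.

Our aim is to determine how large the trees must be and how many are needed. In dimension $d\ge2$, both answers differ from what the analogy with sums suggests. Our contributions are:

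1. *Minimal tree size and exact support.* Three leaves are necessary and sufficient for universal approximation in KL divergence. Boundedness of the density is replaced by finite entropy, which is also necessary. In contrast, $d+1$ leaves are necessary for uniform approximation.
2. *Approximation rates at every smoothness.* We bound the KL error over Hölder classes jointly in the number of trees and the number of leaves. Although every ensemble has a piecewise constant density, the rate does not saturate as the smoothness grows.
3. *Matching lower bounds.* The rates are optimal up to constants, including the factor $\log L$ and the transition between positive and vanishing densities.

Approximation by other normalizing flows has been studied by, among others, Kong and Chaudhuri (2020), Teshima et al. (2020) and Álvarez-López et al. (2024). The closest rates come from the theory of deep ReLU networks. There, bit extraction (Bartlett et al., 1998) gives sup-norm error $(\text{depth})^{-2\beta/d}$ at fixed width (Yarotsky, 2018; Siegel, 2023). Joint bounds in width and depth were obtained by Shen et al. (2022) for $\beta\le1$, with a logarithmic gain, and by Yang (2025) for all $\beta$; see also Nagler (2026). We borrow from this literature the idea of storing many bits in one parameter. Its constructions do not apply directly, because a tree-CDF is a bijection with no spare coordinates and the target must be matched by a Jacobian.

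We also use three classical ideas: binary expansions as the tape of a machine (Moore, 1990), reversible computation (Bennett, 1973), and arithmetic coding (Rissanen and Langdon, 1979). The lower bound follows the sign-counting method of Warren (1968), Goldberg and Jerrum (1995) and Maiorov and Ratsaby (1999).

The proofs are collected in Appendices A and B.

## 2 Method

We first recall the model, then describe the tool behind our constructions, and finally state the results. Throughout, $d\ge2$, $\Omega=(0,1]^d$, and $\mu$ is the uniform distribution on $\Omega$.

### 2.1 Tree-CDFs and Additive Ensembles

A *box* is a product of intervals $(a_j,b_j]\subset(0,1]$, called its sides. The *canonical map* between two boxes is the bijection that is increasing and affine in each coordinate. A *hinge* is an increasing bijection of an interval onto itself that is affine on each side of one knot.

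Let $T$ be a finite binary tree with root $\Omega$, in which each interior node $A$ is cut along one coordinate into boxes $A_l$ and $A_r$. Let $G$ be a probability measure whose density $g$ is a positive constant on each leaf. The *local move* at $A$ applies a hinge to the coordinate being cut. The knot is at the cut, and the image of $A_l$ fills the fraction $G(A_l\mid A)$ of $A$. The *tree-CDF* $\mathbf G$ applies to a point the local moves along its branch, from the finest to the coarsest. It is a bijection of $\Omega$, is canonical on each leaf, and has Jacobian $g$.

The ensemble $F=G_1\oplus\cdots\oplus G_K$ is defined by $F(B)=\mu(\mathbf G_K\circ\cdots\circ\mathbf G_1(B))$. Its density is the Jacobian of the composition (Awaya and Ma, 2024):
$$
f(x)=\prod_{k=1}^K g_k(x^{(k-1)}),\qquad x^{(0)}=x,\quad x^{(k)}=\mathbf G_k(x^{(k-1)}). \tag{1}
$$
We write $\mathcal E(K,L)$ for the set of ensembles of $K$ trees, each with at most $L$ leaves. A *neutral* cut, one with $G(A_l\mid A)=\mu(A_l\mid A)$, has the identity as its local move. Hence $\mathcal E(K,L)$ increases with $K$ and $L$, and requiring exactly $L$ leaves gives the same set.

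### 2.2 Realizing Programs with Small Trees

Call a family of boxes *separated* if, for some coordinate $i$, their $i$th sides are pairwise disjoint. An *instruction* is a partial map that sends $B_t$ canonically to $B_t'$ for $t=1,\dots,n$, where $(B_t)$ and $(B'_t)$ are separated families, possibly along different coordinates. Its *cost* is $\lceil n/L\rceil$.

A *program* is a finite composition of instructions, defined wherever the composition makes sense. Its cost is the sum of their costs. A program $\Phi$ is injective, and its inverse is a program of the same cost. Its domain is a finite union of boxes, on each of which its Jacobian $J_\Phi$ is a positive constant.

**Proposition 1.** *Let $L\ge3$, and let $\Phi$ be a program of cost $\Gamma$ defined on all of $\Omega$. There are ensembles $F_\eta\in\mathcal E(24d\Gamma+4d,L)$, $0<\eta<1/3$, whose densities converge to $J_\Phi$ almost everywhere as $\eta\to0$. For every $F^*$ with density $f^*$ and ${\rm KL}(F^*\|\mu)<\infty$,*
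$$
{\rm KL}(F^*\|F_\eta)\longrightarrow\int f^*\log\frac{f^*}{J_\Phi}\,d\mu .
$$

Remark: The number of trees does not depend on $\eta$, and $\Phi$ need not be onto. It therefore suffices to build an injection whose Jacobian is not much smaller than $f^*$.

### 2.3 Expressive Power of Three-leaf Trees

**Theorem 1.** *For $L\ge3$ and any probability measure $F^*$ on $\Omega$,*
$$
\inf_{K\ge1}\ \inf_{F\in\mathcal E(K,L)}{\rm KL}(F^*\|F)=
\begin{cases}0&\text{if }{\rm KL}(F^*\|\mu)<\infty,\\ \infty&\text{otherwise.}\end{cases}
$$
*For $L=2$, the infimum is positive whenever $F^*$ is not a product measure.*

Awaya and Ma prove their theorem by representing every positive histogram exactly. The next proposition shows that this route cannot go below $d+1$ leaves.

**Proposition 2.** *Let $f$ be the density of an element of $\mathcal E(K,L)$ with $L\le d$, and let $f(v)$ be its limit at a vertex $v\in\{0,1\}^d$. Then*
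$$
\sum_{v\in\{0,1\}^d}(-1)^{v_1+\cdots+v_d}\log f(v)=0 .
$$
*In particular, the densities proportional to $1+\mathbf 1_{(0,1/2]^d}$ and to $\exp(x_1\cdots x_d)$ are not uniform limits of such densities.*

### 2.4 Sharp Approximation Rates

For $\beta>0$, put $r=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the smallest number that bounds both the partial derivatives of $f$ on $[0,1]^d$ of orders $0,\dots,r$ and the $(\beta-r)$-Hölder constants of those of order $r$. Let $\mathcal H(\beta,M,\tau)$ be the set of distributions whose densities satisfy $\|f^*\|_\beta\le M$ and $f^*\ge\tau$.

**Theorem 2.** *Let $d\ge2$ and $\beta>0$. There is $M_0=M_0(d,\beta)$ such that for every $M\ge M_0$ there are positive constants $c,C,K_0$, depending only on $(d,\beta,M)$, with the following property. For all $K\ge K_0$, $L\ge3$ and $\tau\in[0,1/2]$,*
$$
c\,\frac{\varepsilon_{K,L}^2}{\tau+\varepsilon_{K,L}}
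\ \le\ \sup_{F^*\in\mathcal H(\beta,M,\tau)}\ \inf_{F\in\mathcal E(K,L)}{\rm KL}(F^*\|F)\ \le\
C\,\frac{\varepsilon_{K,L}^2}{\tau+\varepsilon_{K,L}},
$$
*where*
$$
\varepsilon_{K,L}=(K^2L\log L)^{-\beta/d}.
$$
*With total variation in place of KL divergence, the same quantity lies between $c\,\varepsilon_{K,L}$ and $C\varepsilon_{K,L}$.*

Remark 1: For fixed $\tau>0$, the number of three-leaf trees needed for KL error $\epsilon$ has exact order $\epsilon^{-d/(4\beta)}$. For $\tau=0$ it has exact order $\epsilon^{-d/(2\beta)}$. The upper bounds also hold for $M<M_0$, by inclusion.

Remark 2: Under a budget of $S=KL$ leaves in total, $K^2L\log L=S^2(\log L)/L$. Thus the smallest universal trees give the best order of approximation for a given budget.

Remark 3: The assumption $d\ge2$ is essential. For $d=1$, the density (1) is a step function with at most $K(L-1)+1$ steps.

We outline the upper bound. Put $N=K^2L\log L$. A Hölder density is described to accuracy $N^{-\beta/d}$ by $O(N)$ bits. We store these in $O(KL)$ parameters of $O(K\log L)$ bits each, and show that $O(K)$ trees can retrieve a record of $O(\log N)$ bits reversibly. We arrange the description so that the arithmetic code of the density, and its inverse, can be evaluated with a bounded number of retrievals. The resulting program sends each small cell to a slab whose volume is almost the probability of the cell.

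## 3 Concluding Remarks

We have determined the minimal tree size, the KL support and the Hölder approximation rates of additive ensembles of tree measures. Like the theorem they strengthen, these results concern the best ensemble of a given size. Our ensembles use very unbalanced cuts and parameters of high precision, and we do not claim that forward-stagewise fitting finds them. The rates attainable by greedy fitting with shrinkage remain to be determined.

## References

Álvarez-López, A., Geshkovski, B., and Ruiz-Balet, D. (2024). Constructive approximate transport maps with normalizing flows. arXiv:2412.19366.

Awaya, N. and Ma, L. (2024). Unsupervised tree boosting for learning probability distributions. *J. Mach. Learn. Res.*, 25(198):1–52. arXiv:2101.11083.

Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 10.

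Bennett, C. H. (1973). Logical reversibility of computation. *IBM J. Res. Dev.*, 17.

Breiman, L. (2004). Population theory for boosting ensembles. *Ann. Statist.*, 32.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 18.

Inouye, D. and Ravikumar, P. (2018). Deep density destructors. *ICML*.

Jacobson, G. (1989). Space-efficient static trees and graphs. *FOCS*.

Knuth, D. E. (1997). *The Art of Computer Programming*, Vol. 2, 3rd ed. Addison-Wesley.

Kong, Z. and Chaudhuri, K. (2020). The expressive power of a class of normalizing flow models. *AISTATS*.

Maiorov, V. and Ratsaby, J. (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constr. Approx.*, 15.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 64.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

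Rissanen, J. and Langdon, G. G. (1979). Arithmetic coding. *IBM J. Res. Dev.*, 23.

Shen, Z., Yang, H., and Zhang, S. (2022). Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 157.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *J. Mach. Learn. Res.*, 24.

Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., and Sugiyama, M. (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Z., Awaya, N., and Ma, L. (2024). Generative modeling of density regression through tree flows. arXiv:2406.05260.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133.

Yang, Y. (2025). On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.

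Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

## Appendix A Proofs

We identify a binary string $v$ of length $|v|$ with the integer it represents. For $u\in(0,1]$, write
$$
[v;u]=2^{-|v|}(v+u).
$$
For each length $|v|$, every number in $(0,1]$ has exactly one such representation, and we say that $v$ is at its *front*. Juxtaposition of strings denotes concatenation, so $[vv';u]=[v;[v';u]]$.

Moving $s$ bits from the front of one coordinate to the front of another,
$$
(x_i,x_j)=([v;u_i],u_j)\longmapsto(u_i,[v;u_j]),\qquad |v|=s, \tag{2}
$$
is an instruction with $2^s$ boxes and Jacobian one.

### A.1 Proof of Proposition 1

*Step 1: hinges on slabs.* Fix coordinates $i\ne m$, disjoint intervals $I_t=(a_t,b_t]$ with $0<a_t<b_t<1$, and hinges $\psi_t$ of $(0,1]$, for $t=1,\dots,n$. Consider the map that applies $\psi_t$ to $x_m$ when $x_i\in I_t$ and is the identity elsewhere. We claim that it is a composition of at most $6\lceil n/L\rceil$ tree-CDFs with at most $L$ leaves.

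Any $s$ of the slabs can be isolated by at most $2s$ neutral cuts along $x_i$. One further cut in each slab gives its hinge, for a total of at most $3s+1$ leaves. If $L\ge4$, take $s=\lfloor(L-1)/3\rfloor\ge L/6$. If $L=3$, use two trees per slab: apply $\psi_t$ on $\{x_i>a_t\}$ and then $\psi_t^{-1}$ on $\{x_i>b_t\}$. This proves the claim.

*Step 2: instructions on an interior cube.* Given two intervals whose closures lie in $(0,1)$, there is an increasing piecewise affine bijection $\varphi$ of $(0,1]$, with two knots, that maps the first affinely onto the second. Such a map is a composition of two hinges. Indeed, let $\psi$ be the hinge with the same first knot as $\varphi$ and the same ratio of slopes there. Then $\varphi\circ\psi^{-1}$ is a hinge.

Let $\iota$ be the canonical map from $\Omega$ to $Q=(1/3,2/3]^d$. Consider an instruction whose source boxes $B_t$ are separated along $i$ and whose target boxes $B_t'$ are separated along $j\ne i$. For a point of $\iota(B_t)$, the coordinate $x_i$ identifies $t$. For each $m\ne i$, two applications of Step 1 therefore take the $m$th side of $\iota(B_t)$ affinely to that of $\iota(B_t')$, simultaneously for all $t$. After this, $x_j$ identifies $t$, and two more applications adjust $x_i$. We have used at most $12d\lceil n/L\rceil$ trees.

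If $j=i$, pass through any family of $n$ boxes separated along another coordinate, which doubles the count. Hence there is a composition $\mathbf F$ of at most $24d\Gamma$ tree-CDFs with $\mathbf F\circ\iota=\iota\circ\Phi$.

*Step 3: enlarging the cube.* Let $Q_\eta=(\eta,1-\eta]^d$, and let $\kappa_\eta:Q_\eta\to\Omega$ be canonical. Let $\mathbf S_\eta$ apply to each coordinate the two-knot map taking $(\eta,1-\eta]$ to $(1/3,2/3]$. Both $\mathbf S_\eta$ and its inverse are compositions of $2d$ two-leaf tree-CDFs. Define $F_\eta$ by the composition $\mathbf S_\eta^{-1}\circ\mathbf F\circ\mathbf S_\eta$, and let $f_\eta$ be its density.

On $Q_\eta$ this composition equals $\kappa_\eta^{-1}\circ\Phi\circ\kappa_\eta$, so $f_\eta=J_\Phi\circ\kappa_\eta$ there. Since $\log J_\Phi$ is bounded and almost everywhere continuous, $f_\eta\to J_\Phi$ almost everywhere and
$$
\int_{Q_\eta}f^*\log f_\eta\,d\mu\to\int f^*\log J_\Phi\,d\mu .
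$$

The Jacobian of $\mathbf S_\eta$ lies in $[3^{-d},(3\eta)^{-d}]$. Therefore $|\log f_\eta|\le C_{\mathbf F}+d\log(1/\eta)$ everywhere, with $C_{\mathbf F}$ independent of $\eta$. Put $P_\eta=F^*(\Omega\setminus Q_\eta)$, which tends to zero. Jensen's inequality and $\mu(\Omega\setminus Q_\eta)\le2d\eta$ give
$$
P_\eta\log\frac1\eta\le\int_{\Omega\setminus Q_\eta}f^*\log f^*\,d\mu+P_\eta\log\frac{2d}{P_\eta}\longrightarrow0,
$$
because $f^*\log f^*$ is integrable. So the integral of $f^*\log f_\eta$ over $\Omega\setminus Q_\eta$ tends to zero. ∎

### A.2 Proof of Theorem 1

Every ensemble density lies between two positive constants. Hence ${\rm KL}(F^*\|F)$ is finite if and only if ${\rm KL}(F^*\|\mu)$ is.

Suppose they are finite. Let $f_m$ be obtained by averaging $f^*$ over each dyadic cube of side $2^{-m}$. Then $f_m\to f^*$ almost everywhere. Since $t\log t$ is bounded below, Fatou's lemma gives
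$$
0\le\int f^*\log\frac{f^*}{f_m}\,d\mu=\int f^*\log f^*\,d\mu-\int f_m\log f_m\,d\mu\longrightarrow0 .
$$
The positive histograms $g_m=(1-1/m)f_m+1/m$ then also satisfy $\int f^*\log(f^*/g_m)\,d\mu\to0$.

Using (2), move the first $m$ bits of each of $x_2,\dots,x_d$ to $x_1$. This sends the dyadic cubes to slabs separated along $x_1$. One more instruction sends these to consecutive slabs whose widths are the $g_m$-probabilities of the cubes. The resulting program has Jacobian $g_m$, and Proposition 1 shows that the infimum is zero.

For $L=2$, all tree-CDFs act coordinatewise, so every ensemble is a product measure. If the infimum is zero, Pinsker's inequality makes $F^*$ a total variation limit of product measures, and hence a product measure. ∎

### A.3 Proof of Proposition 2

Extend each local move by the identity outside its node $A$, and fix a vertex $v$ of the cube. If $v\notin\bar A$, the move is the identity near $v$. Otherwise $v$ is a vertex of $\bar A$, and the hinge fixes the endpoints of its interval. In both cases, points tending to $v$ have images tending to $v$. By (1), $\log f(v)=\sum_k\log g_k(v)$.

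A tree with at most $d$ leaves has at most $d-1$ cuts, so each $g_k$ is independent of some coordinate. The alternating sum of $\log g_k(v)$ therefore vanishes. The identity passes to uniform limits that are positive at the vertices, and both of the stated densities violate it. ∎

### A.4 Proof of the Lower Bounds in Theorem 2

Put $N=K^2L\log L$. We use the following form of Warren's theorem (Goldberg and Jerrum, 1995, Corollary 2.1): if $s\ge W$, then $s$ polynomials of degree at most $D$ in $W$ real variables take at most $(8eDs/W)^W$ sign vectors in $\{-1,0,1\}^s$.

**Lemma 1.** *Fix $m\ge4dKL$ points $y_1,\dots,y_m\in\Omega$ and a real number $t$. The number $\Pi$ of vectors $(\mathbf 1\{f(y_i)>t\})_{i\le m}$ obtained from densities of elements of $\mathcal E(K,L)$ satisfies*
$$
\log \Pi\le C_d\,KL\,(K\log L+\log m).
$$

(Proof) Describe each leaf by its $2d$ endpoints and by the $d$ slopes and $d$ intercepts of its canonical map. This gives $W=4dKL$ variables.

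Fix a point $y_i$ and one of the $L^K$ sequences of leaves it could visit. Along that sequence, the coordinates of the successive images of $y_i$ are polynomials of degree at most $K$ in the variables. Whether the sequence is the one actually visited is decided by the signs of $2dK$ polynomials of degree at most $K$. If it is, then $f(y_i)$ is a product of $dK$ slopes.

The vector is therefore determined by the signs of $mL^K(2dK+1)$ polynomials of degree at most $dK$, and Warren's theorem applies. ∎

Let $A\ge 4d$ be a constant, and choose $m=n^d$ with $n$ an integer and $AN\le m\le2^dAN$. Since $\log N=O(K\log L)$, Lemma 1 gives $\log\Pi\le C_d'N(1+\log A)$. Fix $A=A(d)$ so large that $\Pi e^{-m/8}\le1/2$.

Divide $(0,1/2]^d$ into $m$ cubes of side $h=1/(2n)$, with lower corners $a_i$, and put $\Delta=h^\beta\asymp\varepsilon_{K,L}$. Fix a smooth function $0\le\psi\le1$, compactly supported in $(0,1)^d$ and equal to one on $V=[1/4,3/4]^d$. Fix also a smooth density $f_0$ on $[0,1]^d$ that vanishes on $[0,1/2]^d$. For $\sigma\in\{0,1\}^m$, let
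$$
f^*_\sigma(x)=\tau+\Delta\sum_{i=1}^m\sigma_i\,\psi\Big(\frac{x-a_i}{h}\Big)+\gamma_\sigma f_0(x),
$$
where $\gamma_\sigma\in[1/4,1]$ makes the integral one. The bumps have disjoint supports and height $h^\beta$, so $\|f_\sigma^*\|_\beta\le M_0(d,\beta)$. These densities therefore belong to the class.

Choose an arbitrary density $f_\sigma$ from $\mathcal E(K,L)$ for each $\sigma$. For $z\in V$, put
$$
\hat\sigma_i(z)=\mathbf 1\{f_\sigma(a_i+hz)>\tau+\Delta/2\}.
$$
For fixed $z$, the vector $\hat\sigma(z)$ takes at most $\Pi$ values as $\sigma$ varies. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most the fraction $e^{-m/8}$ of $\{0,1\}^m$. Hence at least half of the vectors $\sigma$ differ from their $\hat\sigma(z)$ in more than $m/4$ places.

Averaging over $\sigma$ and integrating over $z$, we find a $\sigma$ for which the set
$$
\{a_i+hz:\ i\le m,\ z\in V,\ \hat\sigma_i(z)\ne\sigma_i\}
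$$
has measure at least $(m/8)h^d2^{-d}=4^{-d}/8$. On this set $f_\sigma^*\in\{\tau,\tau+\Delta\}$, and $\tau+\Delta/2$ lies between $f_\sigma^*$ and $f_\sigma$. Consequently, on this set,
$$
|f^*_\sigma-f_\sigma|\ge\frac\Delta2,\qquad
\big(\sqrt{f^*_\sigma}-\sqrt{f_\sigma}\big)^2\ge\frac{\Delta^2}{16(\tau+\Delta)} .
$$
The first inequality gives the total variation bound. The second gives the KL bound, because ${\rm KL}(F^*\|F)\ge\int(\sqrt{f^*}-\sqrt f)^2d\mu$. ∎

## Appendix B Construction of the Optimal Tree Ensemble

This appendix proves the upper bounds in Theorem 2. For any $K\ge1$ and $L\ge3$, we construct a program of cost $O(K)$ whose Jacobian has the required accuracy.

### B.1 Preparations

Put
$$
N=K^2L\log L,\qquad \ell=\lceil\log_2N\rceil,\qquad q=2^{\lfloor\ell/4\rfloor}.
$$
Note that $\log L\le\ell=O(K\log L)$ and $q=O(KL)$. All implied constants depend only on $(d,\beta,M)$, and "bounded" means bounded by such a constant. We assume that $N$ exceeds a sufficiently large constant. The remaining case is treated in Section B.4.

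A string, or an integer, is *short* if it has $O(\ell)$ bits. A rational number is short if it is given by a sign and a short numerator and denominator, not necessarily coprime. Each variable is stored in a string whose length does not depend on the input point.

A function $h$ from a set of short strings to short strings is *cheap* if some program of cost $O(K)$ performs
$$
([v;u_1],u_2,\dots,u_d)\longmapsto([h(v)\,v;u_1],u_2,\dots,u_d)
$$
for every $v$ in the domain of $h$ and every $u\in\Omega$. These notions are uniform in $(K,L,f^*)$, and each closure property below is used only a bounded number of times.

**Lemma 2.** *(a) Given a bounded number of short strings at the fronts of the coordinates, each of the following operations costs $O(K)$: rearranging the strings within or between coordinates; inserting or deleting a string of zeros; adding one string to another of the same length, bitwise modulo 2.*

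*(b) A function computed by a bounded sequence of evaluations of cheap functions is cheap.*

*(c) If $h$ is a bijection and both $h$ and $h^{-1}$ are cheap, then $[v;u_1]\mapsto[h(v);u_1]$ costs $O(K)$, with the other coordinates unchanged.*

(Proof) (a) Cut the strings into chunks of at most $w=\lceil\frac12\log_2L\rceil$ bits. There are $m=O(1+\ell/w)=O(1+\log K)$ chunks. Since $2^{2w}\le4L$, it costs $O(1)$ to move one chunk by (2), to swap the first two chunks of a coordinate, or to add the first to the second.

Any two adjacent chunks can be treated at cost $O(m)$, by temporarily moving the preceding chunks to another coordinate. Prefixing any number of zeros is an instruction with one box. Each of the stated operations thus takes $O(m^2)$ steps of cost $O(m)$, and $m^3=O(K)$.

(b) We use Bennett's method. Insert a zero string behind the input. Perform the evaluations in turn, copying their arguments to the front by (a) and keeping all intermediate results. Add the final result to the inserted string, and then run the evaluations backwards. The inserted string belongs to the arbitrary tail $u_1$ in each evaluation, so changing it does not affect the reversal. Finally, move it to the front.

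(c) Perform $v\mapsto h(v)\,v\mapsto v\,h(v)\mapsto h(v)$. The last step is the inverse of the program for $h^{-1}$. ∎

### B.2 Tables and Arithmetic

The next lemma is the source of the quantity $K^2L\log L$.

**Lemma 3.** *Every function $T$ from $\{0,\dots,n-1\}$, with $n=O(N/\ell)$, to strings of length $s=O(\ell)$ is cheap.*

(Proof) Let $J$ be the least of $1,2,4,\dots$ with $J\ge K\log L/\ell$, and put $p=2s+1$. Split the address into a row $i$ and a column $j$, where $j$ consists of the last $\log_2J$ bits. Fill missing entries $T(i,j)$ with zeros. There are $O(KL)$ rows, while $J=O(K)$ and $Jp=O(K\log L)$.

Let $\omega_i\in[0,1)$ be the number with the terminating binary expansion
$$
T(i,0)\,0^{s+1}\;T(i,1)\,0^{s+1}\cdots T(i,J-1)\,0^{s+1}.
$$
Let $W_{ij}$ be its first $jp$ bits. Let $\omega_{ij}\in[0,1)$ be the number whose expansion is what remains after the first $(j+1)p$ bits.

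An increasing affine map of $x_2$ that depends only on $i$ costs $O(K)$. Indeed, we bring $i$ to the front of $x_1$ and use one box for each row, with $x_2$ restricted to the interval on which its image lies in $(0,1]$. The same holds for a map that depends only on $j$.

Consider an input $x_1=[ij;u_1]$, $x_2=[Z\,0;u_2]$, where $Z$ is an arbitrary string of length $s$. Let $P$ be the following program.

1. Multiply $x_2$ by $2^{-(jp+s)}$, which gives $x_2=[0^{jp}\,0^s\,Z\,0;u_2]$.
2. Add $\omega_i$ to $x_2$. The result is $[W_{ij}\,T(i,j)\,Z;u_2']$, where $u_2'=(u_2+\omega_{ij})/2\in(0,1]$.
3. Multiply $x_2$ by $2^{-(J-1-j)p}$. Now exactly $(J-1)p$ bits precede $T(i,j)$, whatever the value of $j$.
4. Move these bits to $x_1$, in chunks of at most $w$ bits, with $w$ as in Lemma 2.

Each step costs $O(K)$. The output has $x_2=[T(i,j)\,Z;u_2']$, and neither $x_1$ nor $u_2'$ depends on $Z$.

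Now add $T(i,j)$ to $Z$ bitwise, obtaining $Z'$. The resulting point is exactly the output of $P$ on the input with $Z'$ in place of $Z$. Applying $P^{-1}$ therefore gives $x_1=[ij;u_1]$ and $x_2=[Z'\,0;u_2]$.

To evaluate $T$, prefix $s+1$ zeros to $x_2$ and run this procedure, so that $Z'=T(i,j)$. Then move $Z'$ to $x_1$ and delete the remaining zero. ∎

We call such a function a *table*. A table may have a bounded number of arguments, provided the product of the sizes of their ranges is $O(N/\ell)$. In particular, $O(2^{3\ell/4})$ entries are always allowed.

**Lemma 4.** *The following are cheap.*

*(a) The four arithmetic operations, comparison and integer part, on short rationals.*

*(b) Locating an integer in a fixed partition of $\{0,\dots,Y-1\}$ into $O(\ell)$ intervals, where $Y$ is short.*

*(c) The same task for a partition into $O(N/\ell)$ intervals whose lengths are nondecreasing from left to right.*

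(Proof) (a) A short integer has a bounded number of base-$q$ digits, and any short-valued function of three digits is a table. The classical algorithms for addition, subtraction, multiplication and division with remainder (Knuth, 1997, Section 4.3.1) then use a bounded number of such functions. A branch is handled by evaluating both alternatives and selecting digit by digit. Operations on rationals reduce to those on integers.

(b) Read the base-$q$ digits from the most significant one. As long as the prefix read so far is a prefix of some left endpoint, keep a label for that prefix. Once it is not, the interval is determined, and we keep its index instead. There are $O(\ell)$ states, so each of the boundedly many transitions is a table with $O(\ell q)$ entries. The final state determines the interval.

(c) For each $t$, group together the $n_t$ intervals with lengths in $[2^t,2^{t+1})$. The nonempty groups form a partition into $O(\ell)$ intervals, so (b) finds the group.

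Cut group $t$ into consecutive buckets of length $2^t$, the last possibly shorter. There are at most $2n_t$ buckets, and each meets at most two of the original intervals. Number all the buckets consecutively. The bucket of the given integer is computed by (a) from three tabulated values: $2^t$, the left endpoint of the group, and the number of its first bucket. A table with $O(N/\ell)$ entries gives the candidate intervals and their common boundary, and one comparison decides between them. ∎

The next lemma scales a continuous coordinate by a factor read from the front of another. It adapts multiplicative normalization, a standard device in computer arithmetic.

**Lemma 5.** *Let $E=O(\ell)$ be a positive integer and $\rho\in(0,1/2]$ a short rational. There are numbers $\lambda(a)\in[(1-\rho)a,a]$, for $a=1,\dots,2^E$, and a program of cost $O(K)$ that performs*
$$
([a;u_1],u_2,u_3,\dots,u_d)\longmapsto([a;u_1],2^{-E}\lambda(a)u_2,u_3,\dots,u_d).
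$$

(Proof) Put $z=(1-\rho)2^{-E}a$. Let $\lambda_0=2^{-t_0}$ be the least power of two that is at least $z$, and put $z_0=z/\lambda_0\in(1/2,1]$. The integer $t_0\in\{0,\dots,E+1\}$ is a cheap function of $a$, by Lemma 4(b). For $i\ge1$, set
$$
\lambda_i=q^{-i}\lceil q^iz_{i-1}\rceil,\qquad z_i=z_{i-1}/\lambda_i .
$$
Induction gives $1/2<z_{i-1}\le\lambda_i\le1$ and $1-2q^{-i}<z_i\le1$. Hence $t_i=q^i(1-\lambda_i)$ is an integer in $[0,2q)$.

Choose a bounded $I$ with $2q^{-I}\le\rho$, and define
$$
\lambda(a)=2^E\lambda_0\cdots\lambda_I=(1-\rho)a/z_I\in[(1-\rho)a,a].
$$
Each $t_i$ is a cheap function of $a$. For $i=0,\dots,I$, compute $t_i$, multiply $x_2$ by $\lambda_i$, and erase $t_i$ by the inverse of the program that computed it. The multiplication is one instruction with a box for each value of $t_i$. It has $O(\ell+q)=O(KL)$ boxes, so its cost is $O(K)$. ∎

### B.3 A Cheap Arithmetic Code for a Hölder Density

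Fix $F^*\in\mathcal H(\beta,M,\tau)$, and recall that $r=\lceil\beta\rceil-1$. Put
$$
\varepsilon=\frac1{\lceil N^{\beta/d}\rceil},\qquad
\nu=\binom{d+r}{r}+2,\qquad
\delta=\frac1{4\nu(d+2r+7)},\qquad
b=2^{\lfloor\delta\ell\rfloor}.
$$
Then $\varepsilon\asymp\varepsilon_{K,L}$. Let $n$ be the least power of two with $n^d\ge N/\ell$, and divide $\Omega$ into $n^d$ cubes of side $1/n$, called *blocks*. The *children* of a cube are its $b^d$ congruent subcubes. For a function $g$ and a cube $A$, let $g_A$ be the composition of $g$ with the canonical map $\Omega\to A$.

As in succinct data structures (Jacobson, 1989), we describe each block by a short record that refers to a small shared list.

**Lemma 6.** *There are functions $g$ and $\phi_0=0,\phi_1,\dots,\phi_s$ on $\Omega$, with $s\le2^{\ell/4}$, such that:*

1. *$f^*+\varepsilon\le g\le f^*+C\varepsilon$;*
2. *each $\phi_j$ is a polynomial of degree at most $r$ on each child of $\Omega$, and $|\phi_j|\le b\varepsilon$;*
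3. *for each block $A$, $g_A=p+\phi_j$ for some $j$ and some polynomial $p$ of degree at most $r$.*

*All the polynomial coefficients are bounded and belong to $\varepsilon\mathbb Z$.*

(Proof) Taylor expansion at the lower corner of a block gives $f^*_A=P_A+n^{-\beta}h_A$. Here $P_A$ has degree at most $r$ and bounded coefficients, and $\|h_A\|_\beta\le C$.

By the Kolmogorov-Tikhomirov theorem (van der Vaart and Wellner, 1996, Theorem 2.7.1), for $0<t\le1$ the ball $\{\|h\|_\beta\le C\}$ contains a sup-norm $t$-net with at most $\exp(C't^{-d/\beta})$ elements. Take $t=C''\ell^{-\beta/d}$, with $C''$ large enough that there are at most $2^{\ell/4}$ elements. Then $n^{-\beta}t=O(\varepsilon)$.

Replace each element of the net by its Taylor polynomials on the children of $\Omega$. This changes it by $O(b^{-\beta})$, which is at most $t$ for large $N$. Multiply by $n^{-\beta}$ and round the monomial coefficients to $\varepsilon\mathbb Z$. The resulting functions $\phi_j$ satisfy
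$$
|\phi_j|\le C(n^{-\beta}+\varepsilon)\le C'\ell^{\beta/d}\varepsilon\le b\varepsilon
$$
for large $N$.

Round the coefficients of each $P_A$ in the same way, and add the $\phi_j$ that comes from a net element nearest to $h_A$. This approximates $f^*$ within $O(\varepsilon)$ on every block. Adding a sufficiently large bounded integer multiple of $\varepsilon$ gives $g$. ∎

Choose a bounded integer $R\ge1$ with $b^{-R\min(\beta,1)}\le\varepsilon$. Subdivide each block into children $R$ times, and call the final cubes *cells*. Number the blocks, and the children of each cube, by concatenating their coordinate indices. The *address* $v_A$ of a cell $A$ lists its block number and its $R$ child numbers. It is a fixed rearrangement of boundedly many short strings taken from the fronts of the coordinates of any point of $A$.

Let $\bar g$ be the function obtained by averaging $g$ over each cell. Since $f^*$ varies by $O(\varepsilon)$ on a cell,
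$$
\bar g\ge\tau+\varepsilon,\qquad|\bar g-f^*|\le C\varepsilon. \tag{3}
$$
Put
$$
D=\varepsilon^{-1}n^d\big((r+1)!\,b^{R(r+1)}\big)^d,\qquad a(A)=D\int_Ag\,d\mu .
$$
Integrating monomials shows that $a(A)$ is a short positive integer for every cell, and hence for every nonempty union of cells.

Order the blocks by nondecreasing $a$, and order the cells within a block lexicographically by their child numbers. For a block or a descendant $A$, let $c(A)$ be the sum of $a$ over all cells that precede $A$. The integer intervals $[c(A),c(A)+a(A))$ of the cells partition $\{0,\dots,a(\Omega)-1\}$.

**Lemma 7.** *The map $v_A\mapsto(a(A),c(A))$ on cell addresses is cheap. So is the map sending $y\in\{0,\dots,a(\Omega)-1\}$ to the address of the cell whose interval contains $y$.*

(Proof) *Encoding.* For a block or a descendant $A$, we can write
$$
g_A=p+\phi_j,\qquad p(x)=\sum_{|\alpha|\le r}\theta_\alpha x^\alpha,
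$$
where $j=0$ below the level of the blocks. Call $(\theta,j,a(A),c(A))$ the *record* of $A$. The records of the blocks form a table, since $n^d=O(N/\ell)$.

For $0\le t\le b^d$, let $U_t$ be the union of the children of $\Omega$ numbered $0,\dots,t-1$, and put
$$
S(t)=\int_{U_t}g_A\,d\mu=\sum_\alpha\theta_\alpha\int_{U_t}x^\alpha d\mu+\int_{U_t}\phi_j\,d\mu . \tag{4}
$$
The integrals on the right are short rationals. They are given by tables in $(j,t)$, because $b^d\le2^{\ell/4}$. Thus $S(t)$ is a cheap function of $(\theta,j,t)$.

Child number $t$ of $A$, denoted $A'$, satisfies
$$
c(A')=c(A)+D\mu(A)S(t),\qquad a(A')=D\mu(A)\{S(t+1)-S(t)\}.
$$
Its polynomial is obtained by looking up piece $t$ of $\phi_j$, adding it to $p$, and making an affine substitution. So the record of $A'$ is a cheap function of $t$ and the record of $A$. Repeating this $R$ times keeps all numbers short and proves the first assertion.

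*Decoding.* Lemma 4(c), followed by a table, finds the block of $y$. It remains to show that, given the record of a cube $A$ whose interval contains $y$, the correct child can be found cheaply. Put
$$
\bar S=S(b^d),\qquad\xi=\frac{y-c(A)}{a(A)}\in[0,1),\qquad\Lambda(t)=\frac{S(t)}{\bar S}-\xi .
$$
We seek the unique $t$ with $\Lambda(t)\le0<\Lambda(t+1)$.

We first bound the increments of $\Lambda$ from below. Let $U$ be a child of $\Omega$, and let $m_U\ge\varepsilon$ be the mean of $g_A$ on $U$. Since $g_A>0$ and $|\phi_j|\le b\varepsilon$, the mean of $|p|$ on $U$ is at most $(1+b)m_U$. By equivalence of norms on polynomials of degree at most $r$, the coefficients of $p_U$ are $O(b\,m_U)$. Undoing the rescaling multiplies this bound by $O(b^r)$. Therefore, for every $U$,
$$
\max_\alpha|\theta_\alpha|\le Cb^{r+1}m_U,\qquad \bar S\le\sum_\alpha|\theta_\alpha|+b\varepsilon\le C'b^{r+1}m_U .
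$$
The increments of $S$ are the numbers $b^{-d}m_U$, and $\varepsilon\le\min_Um_U\le\bar S$. For large $N$ it follows that
$$
\Lambda(t+1)-\Lambda(t)\ge b^{-(d+r+2)}, \tag{5}
$$
and that the vector
$$
\zeta=\big((\theta_\alpha/\bar S)_\alpha,\ \varepsilon/\bar S,\ \xi\big)
$$
lies in $[-b^{r+2},b^{r+2}]^\nu$.

Round each coordinate of $\zeta$ down to a multiple of $b^{-(d+r+4)}$. Call the result, together with $j$, the *sketch* of the input $(A,y)$. The sketch is a cheap function of $y$ and the record. Its number of possible values is at most
$$
(s+1)\,b^{\nu(d+2r+7)}=O(2^{\ell/2}).
$$

By (4), $\Lambda(t)$ is a linear form in $\zeta$ whose coefficients depend only on $(j,t)$ and are at most $b$ in absolute value. Two inputs with the same sketch thus have functions $\Lambda_1,\Lambda_2$ with
$$
|\Lambda_1(t)-\Lambda_2(t)|\le\nu\, b^{-(d+r+3)}<b^{-(d+r+2)}\quad\text{for all }t. \tag{6}
$$
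Their answers $t_1,t_2$ differ by at most one. Indeed, if $t_1\ge t_2+2$, then (5) gives $\Lambda_1(t_2+1)\le-b^{-(d+r+2)}$, while $\Lambda_2(t_2+1)>0$. This contradicts (6).

For each sketch that occurs, store in a table the answer for one input with that sketch. A lookup leaves at most three candidates, which we test exactly using (4). This finds the child cheaply, and $R$ repetitions find the cell. ∎

### B.4 Proof of the Upper Bounds in Theorem 2

Choose $E=O(\ell)$ with $2^E\ge a(\Omega)$, and take $\lambda$ from Lemma 5 with $\rho=\varepsilon^2/2$. By Lemmas 4 and 7, the bijection
$$
(v_A,z)\longmapsto c(A)+z,\qquad A\text{ a cell},\quad z\in\{0,\dots,a(A)-1\}, \tag{7}
$$
and its inverse are cheap.

Let $x$ lie in the cell $A$, and let $u$ be its image under the canonical map $A\to\Omega$. Define a program $\Phi$ as follows.

1. Rearrange the leading bits of the coordinates to obtain $([v_A;u_1],u_2,\dots,u_d)$.
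2. Compute $a(A)$, apply Lemma 5, and erase $a(A)$. The second coordinate is now $2^{-E}\lambda(a(A))u_2$. Write it as $[z;u_2']$ with $|z|=E$. Since $\lambda(a(A))\le a(A)$, we have $z<a(A)$.
3. Move $z$ to $x_1$, apply (7) using Lemma 2(c), and move the resulting $E$-bit string back to $x_2$.
4. Multiply $x_2$ by $2^E/a(\Omega)$, an instruction with one box.

The cost is $O(K)$, the program is defined on all of $\Omega$, and
$$
\Phi(x)=\Big(u_1,\ \frac{c(A)+\lambda(a(A))\,u_2}{a(\Omega)},\ u_3,\dots,u_d\Big).
$$
Put $Z=\int\bar g\,d\mu=1+O(\varepsilon)$. On the cell $A$,
$$
J_\Phi=\frac{\lambda(a(A))}{a(\Omega)\,\mu(A)}\ge\Big(1-\frac{\varepsilon^2}{2}\Big)\frac{\bar g}{Z}. \tag{8}
$$
Apply $\log t\le t-1$ to $f^*/\bar g$ and to $Z$, and then use (3). This gives
$$
\begin{aligned}
\int f^*\log\frac{f^*}{J_\Phi}\,d\mu
&\le\int f^*\log\frac{f^*}{\bar g}\,d\mu+\log Z+\varepsilon^2\\
&\le\int\frac{(f^*-\bar g)^2}{\bar g}\,d\mu+\varepsilon^2
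\ \le\ C\,\frac{\varepsilon^2}{\tau+\varepsilon}.
\end{aligned}
$$
By Proposition 1, there is an integer $K_0=K_0(d,\beta,M)$ such that
$$
\inf_{F\in\mathcal E(K_0K,L)}{\rm KL}(F^*\|F)\le C\,\frac{\varepsilon_{K,L}^2}{\tau+\varepsilon_{K,L}} . \tag{9}
$$
For the densities $f_\eta$ of that proposition, dominated convergence together with (3) and (8) gives
$$
\frac12\int|f^*-f_\eta|\,d\mu=\int(f^*-f_\eta)_+\,d\mu\longrightarrow\int(f^*-J_\Phi)_+\,d\mu\le C\varepsilon_{K,L}. \tag{10}
$$

We assumed that $N$ is large. If $N$ is below the required constant, then $\varepsilon_{K,L}$ is bounded away from zero. In that case the bounds in (9) and (10) hold for $F=\mu$ after enlarging $C$, because ${\rm KL}(F^*\|\mu)\le\log M$.

Finally, given $K\ge K_0$, apply these bounds with $\lfloor K/K_0\rfloor\ge K/(2K_0)$ in place of $K$. This changes $\varepsilon_{K,L}$ by a bounded factor. Together with Appendix A.4, it completes the proof of Theorem 2. ∎
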